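# Refining Randomly Flipped Pseudo-labels with $v$ Demonstrations and $v+1$ Rounds for Classes of VC Dimension $v$

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative refinement improves the pseudo-labels of a dataset by repeatedly querying a few-shot learner and counting its votes. We ask whether it can reach arbitrarily small error while the context stays bounded. We study binary classes of VC dimension $v$, with randomly drawn demonstrations and a learner tailored to the class.

When labels are flipped independently at a known rate below $1/2$, we show that $v$ demonstrations per call and $v+1$ rounds achieve any target error $\varepsilon$. Only the number of votes and the required dataset size grow, polynomially in $1/\varepsilon$ for fixed $v$ and noise rate. For unknown, input-dependent rates bounded away from $1/2$, we obtain the same conclusion with $2^{O(v)}$ demonstrations and polynomially many rounds.

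We also prove two worst-case lower bounds for schemes fixed before the dataset. With $v-2$ demonstrations, no number of rounds or votes guarantees a fixed gain over the initial pseudo-labels. For $v\ge18$, one round of majority voting with $K$ demonstrations and $m$ votes has error $\Omega(\min\{1,v^2/(K\min\{K,v+\log m\})\})$.

## 1 Introduction

Large language models (LLMs) can annotate a dataset and then revise their own annotations. *Unsupervised few-shot prompt learning* (UFPL; Zhang et al., 2024) does this in rounds. It shows the model a few pseudo-labeled demonstrations, collects several votes for each question, and uses the votes to decide which examples serve as demonstrations next.

The analysis of UFPL covers one round, in a binary model with independently flipped labels. The accuracy it guarantees never exceeds that of a majority of $K$ noisy labels, where $K$ is the number of demonstrations. For a fixed context, this stays bounded away from one. The question behind the design therefore remains: *can rounds of voting replace a long context?*

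The answer is not obvious. A learner that sees $K$ examples from a class of VC dimension $v$ has worst-case error of order $v/K$, even without noise (Haussler et al., 1994). Boosting reduces this error, but its number of rounds grows with the target accuracy, and its usual forms are sensitive to noise (Freund and Schapire, 1997; Long and Servedio, 2010).

In this paper, we propose *peeling refinement*, which reverses the usual confidence filter: an example leaves the demonstration pool as soon as its votes are decisive. Our results concern binary labels and uniformly drawn demonstrations.

- **Bounded context and bounded rounds suffice.** Under independent flips at a known rate, $v$ demonstrations and $v+1$ rounds reach any target error on every sufficiently large dataset (Theorem 1).
- **The noise rate need not be known.** With $2^{O(v)}$ demonstrations and more rounds, a single prompt handles unknown, input-dependent rates. It also tolerates a small fraction of systematic errors (Theorem 2).
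- **The context length in Theorem 1 is optimal up to one demonstration.** On some class of VC dimension $v$, schemes with $v-2$ demonstrations guarantee no gain (Theorem 3).
- **Iteration is necessary.** For $v\ge18$, one round of voting with a fixed prompt has an error floor that no number of votes removes (Theorem 4).

These results are information-theoretic. The learners are designed for the class, and we do not claim that they are efficient or that an existing LLM implements them.

## 2 Related Work

**Self-labeling.** UFPL and the method of Gadetsky et al. (2025) revise each prediction using the pseudo-labels of other examples. Existing theory explains self-training through expansion assumptions on the data (Wei et al., 2021) or through regularization by a pretrained prior (Qiu et al., 2026). We assume a bound on the VC dimension and limit how many examples each call sees.

**Voting and boosting.** Bagging is an optimal PAC learner when each subsample contains a constant fraction of the data (Larsen, 2023). Our subsamples have constant size. Removing examples once they are classified goes back to decision lists (Rivest, 1987). Inferring labels from the probability that random tuples are shattered is due to Hanneke (2012). Our potential is related, but it counts disagreements with an unrealizable pattern and needs no version space. The noise correction is the unbiased estimator of Natarajan et al. (2013).

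Theorem 2 combines sample compression (Moran and Yehudayoff, 2016), stochastic gradients with random features (Rahimi and Recht, 2007; Dai et al., 2014), and $L_1$ regression (Kalai et al., 2008).

**Queries of bounded arity.** The closest model is that of $k$-wise statistical queries (Feldman and Ghazi, 2017). They separate consecutive arities using affine subspaces, and their learner is specific to that class. Theorem 1 applies to every VC class, in a model where each input receives its own votes. Theorem 3 adapts their algebraic approach to this model. The alternating construction in Theorem 4 builds on the ODD-MAX-BIT argument of Beigel (1994).

## 3 Our Approach

In this section, we fix the model, present peeling refinement and its guarantee, and then treat unknown noise.

### 3.1 Notations

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC dimension at most $v$, where $v\ge1$. A *$K$-shot voter* maps $K$ labeled demonstrations and one query input to a number in $[-1,1]$. A call returns a vote in $\{-1,1\}$ with that mean, using fresh randomness. A voter represents an in-context learner together with its prompt. Logarithms are natural, and $\operatorname{sign}(0)=1$.

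**Example 1.** Fix inputs $x_1,\dots,x_n$ with unobserved labels $y_i=h(x_i)$, where $h\in\mathcal H$. The pseudo-labels $\tilde y_i$ are independent, and each equals $y_i$ with probability $p>1/2$. Write $\rho=2p-1$. The error of the final labels $\hat y_i$ is
$$\operatorname{Err}=\frac1n\sum_{i=1}^n\Pr(\hat y_i\ne y_i).$$

### 3.2 Peeling Refinement

For any $v+1$ inputs, listed in positions $0,\dots,v$, some pattern in $\{-1,1\}^{v+1}$ is realized by no concept in $\mathcal H$. Let $\sigma=(\sigma_0,\dots,\sigma_v)$ be uniform among these *forbidden patterns*. Position $0$ holds the query.

If the demonstrations agree with $\sigma$, the query's label must be $-\sigma_0$. Round $0$ uses this deduction. Round $j$ casts the same vote when the demonstrations disagree with $\sigma$ in exactly $j$ positions. For demonstration labels $b\in\{-1,1\}^v$, define
$$A_j^\circ(b)=\mathbb E_\sigma\Big[-\sigma_0\,\mathbf 1\big\{|\{l\ge1:\sigma_l\ne b_l\}|=j\big\}\Big].$$
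Given pseudo-labels $\tilde b$ for the demonstrations, the voter of round $j$ is
$$A_j(\tilde b)=\sum_{b\in\{-1,1\}^v}A_j^\circ(b)\prod_{l=1}^v\frac{\rho+b_l\tilde b_l}{2}.\tag{1}$$

The absolute values of the products sum to one, so $|A_j|\le1$. Each factor has mean $\rho$ if $b_l$ is the true label, and mean $0$ otherwise. Hence (1) has mean $\rho^vA_j^\circ$, evaluated at the true labels.

**Algorithm 1: Peeling refinement**

*Input:* a vote budget $m$ and thresholds $\tau_0,\dots,\tau_v$.

1. Initialize the pool as $U_0=\{1,\dots,n\}$.
2. For $j=0,\dots,v$:
   - For each $i\in U_j$, draw $m$ independent uniform tuples from $\{1,\dots,n\}^v$.
   - If a tuple lies in $U_j\setminus\{i\}$, call $A_j$ with these demonstrations and the query $x_i$. Otherwise record $0$.
   - Let $V_j(i)$ be the mean of the $m$ results. If $|V_j(i)|\ge2\rho^v\tau_j$, set $\hat y_i=\operatorname{sign}V_j(i)$.
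   - Obtain $U_{j+1}$ by removing all points labeled in this round.
3. Set $\hat y_i=\tilde y_i$ for $i\in U_{v+1}$.

### 3.3 Theoretical Analysis

On the full dataset, the votes of round $j\ge1$ can be systematically wrong. We show that the earlier rounds remove the configurations responsible for this.

**Theorem 1.** *In Example 1, suppose that $p$ is known and $0<\varepsilon\le1/2$. Set*
$$\delta=\frac{\varepsilon}{4(v+1)},\qquad \tau_j=\Big(\frac\varepsilon2\Big)^{v+1}\Big(\frac{\delta}{5(v+1)}\Big)^{v+1-j}\quad(0\le j\le v+1),$$
*and $m=\lceil2\rho^{-2v}\tau_0^{-2}\log(2/\tau_0)\rceil$. If $n\ge3(1+mv)^{2v+2}/\varepsilon$, then Algorithm 1 has $\operatorname{Err}\le\varepsilon$.*

*In particular, $v$ demonstrations and $v+1$ rounds suffice, with $m=(v/(\rho\varepsilon))^{O(v)}$ and a required dataset size of $(v/(\rho\varepsilon))^{O(v^2)}$.*

**Proof.**

*Step 1: independent copies.* Draw all tuples in advance, including those of points that will be removed. The final label of $i$ is determined by a tree. The children of the root $i$ are the demonstrations drawn for it. A demonstration used in round $j$ has as children those drawn for it before round $j$.

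The tree has $(1+mv)^{v+1}$ nodes, so some index repeats with probability at most $\varepsilon/6$. Up to this event, we may couple the algorithm with a process in which every node has its own independent pseudo-label and randomness. We analyze that process. In it, a node's membership in the pool is independent of its own pseudo-label.

*Step 2: the potential.* Let $n\mu_j(i)$ be the probability that a node with index $i$ is in the pool at the start of round $j$. Then $\mu_j$ is a measure of mass at most one, and $\mu_{j+1}\le\mu_j$.

For a tuple $(i_0,\dots,i_v)$ and its random forbidden pattern, let $d$ be the number of positions $l$ with $\sigma_l\ne y_{i_l}$. Define
$$N_j=\int\Pr_\sigma(d=j)\,\mathrm d\mu_j^{v+1}.$$
The true labels are realizable, so $N_0=0$. Fixing $i_0=i$, also define
$$g_j(i)=\int\Pr_\sigma(d=j+1,\ \sigma_0\ne y_i)\,\mathrm d\mu_j^v,\qquad w_j(i)=\int\Pr_\sigma(d=j,\ \sigma_0=y_i)\,\mathrm d\mu_j^v.$$
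Both lie in $[0,1]$. By (1) and the independence in Step 1,
$$\mathbb E[y_iV_j(i)]=\rho^v\big(g_j(i)-w_j(i)\big),\qquad\int w_j\,\mathrm d\mu_j\le N_j.\tag{2}$$

The $m$ results in round $j$ are independent of each other and of the node's earlier votes. By Hoeffding's inequality, $V_j(i)$ deviates from its mean by $\rho^v\tau_j$ or more with probability at most $\tau_0$.

*Step 3: each round prepares the next.* If $g_j(i)\ge w_j(i)+3\tau_j$, the node survives round $j$ with probability at most $\tau_0$. Therefore
$$\int g_j\,\mathrm d\mu_{j+1}\le N_j+3\tau_j+\tau_0\le N_j+4\tau_j.$$
When $d=j+1$, at least one position disagrees with $\sigma$. By symmetry of the positions and $\mu_{j+1}\le\mu_j$,
$$N_{j+1}\le(v+1)\int g_j\,\mathrm d\mu_{j+1}\le(v+1)(N_j+4\tau_j).$$
Since $5(v+1)\tau_j=\delta\tau_{j+1}$, induction gives
$$N_j\le\delta\tau_j\qquad(0\le j\le v+1).\tag{3}$$

*Step 4: the error.* A node is mislabeled in round $j$ only if $w_j(i)\ge\tau_j$ or the deviation in Step 2 occurs. By (2), (3) and Markov's inequality, the mass mislabeled over all rounds is at most
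$$(v+1)(\delta+\tau_0)\le0.3\,\varepsilon.$$

Let $s$ be the mass of the final pool. Since $d$ always lies in $\{1,\dots,v+1\}$,
$$s^{v+1}=\sum_{j=1}^{v+1}\int\Pr_\sigma(d=j)\,\mathrm d\mu_{v+1}^{v+1}\le\sum_{j=1}^{v+1}N_j\le\tau_{v+1}=(\varepsilon/2)^{v+1}.$$
Thus $s\le\varepsilon/2$, and the total error is at most $\varepsilon/6+0.3\,\varepsilon+\varepsilon/2<\varepsilon$. ∎

**Remark 1.** Each round raises the distance from the pool's labels to the forbidden patterns by one, outside a negligible set of tuples. This distance cannot exceed $v+1$, which is why the number of rounds does not depend on $\varepsilon$.

The proof needs only a forbidden pattern on every $v+1$ inputs. It therefore also covers partial concept classes of VC dimension $v$ (Alon et al., 2021), such as halfspaces with a margin in an embedding space of any dimension.

### 3.4 Unknown and Input-dependent Noise

The voter (1) needs the noise rate. In this part, we remove that requirement at the cost of more demonstrations and rounds.

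Call $\mathcal H$ *$k$-compressible* if there are classifiers $\phi_\omega:\mathcal X\to\{-1,1\}$, indexed by $\omega\in\mathcal X^k\times\{0,1\}^k$, with the following property. For every $h\in\mathcal H$ and every sequence of at least $k$ inputs, some $k$ distinct positions and some bit string give a classifier that agrees with $h$ on the whole sequence.

Moran and Yehudayoff (2016) proved that every class of VC dimension $v$ has a sample compression scheme of size $2^{O(v)}$. Placing the labels and side information in the bit string shows that the class is $k$-compressible with $k=2^{O(v)}$.

**Algorithm 2: Residual refinement**

*Input:* a number of rounds $T$ and a weight $m_0$.

1. Initialize all vote totals as $u_0(i)=0$.
2. For $t=0,\dots,T-1$:
   - Display each point $j$ with the label $z_t(j)=\operatorname{sign}(m_0\tilde y_j-u_t(j))$.
   - For each $i$, independently draw $k+1$ uniform demonstrations. Let $j$ be the first. Form $\omega$ from the other $k$ inputs and $k$ fair bits.
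   - Set $u_{t+1}(i)=u_t(i)+z_t(j)\phi_\omega(x_j)\phi_\omega(x_i)$.
3. Return $\hat y_i=\operatorname{sign}\sum_{t<T}u_t(i)$.

Pooled voting as in UFPL would display $\operatorname{sign}(m_0\tilde y_j+u_t(j))$. Algorithm 2 changes this sign, so the displayed label is a descent direction for an $L_1$ loss. Its voter depends only on $\mathcal H$.

**Theorem 2.** *Let $\mathcal H$ be $k$-compressible and $0<\varepsilon\le1/2$. There are $T,m_0\le(2k/\varepsilon)^{O(k)}$, depending only on $k$ and $\varepsilon$, with the following property. In Example 1, let $n\ge T$, and allow each independent pseudo-label its own accuracy $p_i$. If $p_i\ge p>1/2$ for all but at most $\beta n$ indices, then Algorithm 2 satisfies*
$$\operatorname{Err}\le\frac{\varepsilon+3\beta}{2p-1}.$$

**Proof.** Put $\alpha=\varepsilon/8$. Inner products and $L_1$ norms on $\mathbb R^n$ are normalized by $n$. Let $\omega$ be distributed as in the algorithm. For $w\in L^2(\omega)$, define $(\Phi w)_i=\mathbb E_\omega[w(\omega)\phi_\omega(x_i)]$.

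*Step 1: approximating the concept.* Call $\omega$ good if $\phi_\omega$ disagrees with $h$ on at most an $\alpha$ fraction of the dataset. Let $\pi$ be the probability that $\omega$ is good. Choose $N=O((k/\alpha)\log(2k/\alpha))$ with $(2N)^k(1-\alpha)^{N-k}\le1/2$.

Draw $N$ uniform inputs from the dataset. They define at most $(2N)^k$ choices of $\omega$, and at least one choice is consistent with $h$ on the sample. By a union bound, with probability at least $1/2$ every consistent choice is good. Hence $(2N)^k\pi\ge1/2$. For $w^*=\mathbf 1_{\rm good}/\pi$, we obtain
$$\|w^*\|^2\le B:=2(2N)^k,\qquad\|\Phi w^*-y\|_1\le2\alpha.$$

*Step 2: descent.* Set $T=\lceil B^2/\alpha^4\rceil$, $\eta=\alpha/\sqrt T$ and $m_0=1/\eta$. Define $w_0=0$ and $w_{t+1}=w_t+\eta\Phi^*z_t$. The votes of round $t$ have conditional mean $\Phi\Phi^*z_t$, so
$$G_t:=\eta u_t=\Phi w_t+M_t,$$
where each coordinate of $M_t$ is a martingale with variance at most $\eta^2t$. In particular, $\mathbb E\|M_t\|_1\le\alpha$.

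Let $\mathcal L(G)=\|\tilde y-G\|_1$. Since $z_t=\operatorname{sign}(\tilde y-G_t)$,
$$\mathcal L(G_t)-\mathcal L(\Phi w^*)\le\langle\Phi^*z_t,w^*-w_t\rangle+\|M_t\|_1.$$
We have $\|\Phi^*z_t\|\le1$. Expanding $\|w_{t+1}-w^*\|^2$ and telescoping bounds the average of the inner products by $B/(2\eta T)+\eta/2\le\alpha$. By convexity, $\bar G=T^{-1}\sum_{t<T}G_t$ satisfies
$$\mathbb E\mathcal L(\bar G)\le\mathbb E\mathcal L(y)+4\alpha.$$

*Step 3: removing the noise.* Let $\chi$ denote clipping to $[-1,1]$. Then $|\tilde y_i-a|\ge1-\tilde y_i\chi(a)$, with equality at $a=y_i$. Therefore $\mathbb E\langle\tilde y,y-\chi(\bar G)\rangle\le4\alpha$.

Since $\|w_t\|\le\eta T$, symmetrization and Rademacher contraction give
$$\mathbb E\langle\tilde y-\mathbb E\tilde y,\chi(\bar G)\rangle\le2\alpha+\mathbb E\sup_{\|w\|\le\eta T}\langle\tilde y-\mathbb E\tilde y,\chi(\Phi w)\rangle\le2\alpha+\frac{2\eta T}{\sqrt n}\le4\alpha.$$
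Adding the last two bounds yields
$$\frac1n\sum_i(2p_i-1)\,\mathbb E\big[1-y_i\chi(\bar G_i)\big]\le\varepsilon.$$
A term with $p_i\ge p$ is at least $(2p-1)\Pr(\hat y_i\ne y_i)$. Every other term is at least $-2$. Counting all exceptional indices as errors proves the claim. ∎

## 4 Necessity of Each Component

In this section, we show that the context in Theorem 1 can hardly be shortened, and that iteration cannot be dropped.

### 4.1 Number of Demonstrations

A *refinement scheme* runs for $T$ rounds and gives each point $m$ votes in $\{-1,0,1\}$ per round. Each vote uses $K$ independent uniform demonstrations. A point's *record* consists of its initial pseudo-label and its votes from earlier rounds. The voter may see the inputs and records of both the query and the demonstrations. The final label is any function of the input and its record.

The scheme is fixed before the dataset and its size. Both algorithms above have this form, up to the exclusion of a query from its own demonstrations.

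**Theorem 3.** *For every $v\ge2$, there is a class of VC dimension $v$ with the following property. Let $1/2<p<1$ and $\gamma>0$, and fix any refinement scheme with $K\le v-2$. For all sufficiently large $n$, some instance of Example 1 has $\operatorname{Err}\ge1-p-\gamma$.*

**Proof.** The domain is the disjoint union of the planes $\mathbb F_q^2$ over primes $q>v$. Each concept is positive exactly on the graph of one polynomial $f$ of degree less than $v$ in one plane. Interpolation shows that the VC dimension is $v$.

Fix $q$ and draw $f$ uniformly. Let $P_f$ be the equal mixture of a uniform point on the graph, labeled $+1$, and a uniform point of the plane, labeled $-1$. These labels differ from the concept's with probability at most $1/q$. Let $P_0$ pair a uniform point with an independent fair label. Averaging $P_f$ over $f$ gives $P_0$.

*Step 1: one vote.* We claim that, uniformly over functions $G$ with values in $[0,1]$,
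$$\mathbb E_f\,\mathbb E_{(x,y)\sim P_f}\Big|\mathbb E_{S\sim P_f^K}G(S,x)-\mathbb E_{S\sim P_0^K}G(S,x)\Big|=O(v/\sqrt q).\tag{4}$$
Condition on $(x,y)$ and on the labels in $S$, and average out the negative demonstrations. There remain $k\le v-2$ positive ones, with uniform abscissas $t=(t_1,\dots,t_k)$. The polynomial $f$ is uniform on a translate of a space $\mathcal V$ with $\dim\mathcal V\ge v-1>k$.

For fixed $t$, we obtain a function $G_t(f)$ that depends only on $f(t_1),\dots,f(t_k)$. Its Fourier transform on $\mathcal V$ is supported on the span of these evaluation functionals.

Suppose that a fixed nonzero functional $\lambda$ lies in this span. Then, for some $l$, evaluation at $t_l$ lies in the span of $\lambda$ and the earlier evaluations. The latter span has dimension at most $k$, so it annihilates a nonzero polynomial in $\mathcal V$, which can be chosen before $t_l$. The abscissa $t_l$ must be one of its roots. Hence $\lambda$ lies in the span with probability at most $kv/q$. By Cauchy–Schwarz and Parseval,
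$$\operatorname{Var}_f(\mathbb E_tG_t)=\sum_{\lambda\ne0}\big|\mathbb E_t\widehat G_t(\lambda)\big|^2\le kv/q.$$
If the abscissas of the query and the positive demonstrations are distinct, averaging over $f$ makes the demonstrations' ordinates independent and uniform. The mean is therefore within $v^2/q$ of its value under $P_0$. This proves (4).

*Step 2: all rounds.* Draw the dataset independently from $P_f$. For large $n$, a record is computed from a tree of independent points, as in Theorem 1. The size of this tree does not depend on $q$, so using the labels of $P_f$ changes probabilities by $O(1/q)$.

Let $R_t^f(x,y)$ and $R_t^0(x,y)$ be the laws of a record after $t$ rounds under $P_f$ and $P_0$. We show by induction that their total variation distance, averaged over $f$ and $(x,y)\sim P_f$, tends to zero as $q\to\infty$.

They agree at $t=0$. For the next round, replace the record laws of the query and its demonstrations by $R_t^0$, at cost $o(1)$. For each of the finitely many query records and vote values, the vote probability then has the form in (4), with $G$ independent of $f$. Applying (4) to each vote completes the induction.

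The average error is thus within $o(1)$ of the error under $P_0$. Under $P_0$, the input and record depend on $y$ only through $\tilde y$, so that error is at least $1-p$. Choosing $q$, and then $n$, large enough proves the theorem. ∎

### 4.2 Number of Rounds

We now fix one $K$-shot voter. For each point $i$, let $V_i$ be the sum of $m$ votes, each using $K$ independent uniform demonstrations from the other points.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $v\ge18$, some class of VC dimension at most $v$ has the following property. For all $K,m\ge1$, all $p\in(1/2,1]$, every fixed $K$-shot voter and all sufficiently large $n$, some instance of Example 1 satisfies*
$$\frac1n\sum_i\Pr(y_iV_i\le0)\ge c\min\Big\{1,\frac{v^2}{K\min\{K,\,v+\log m\}}\Big\}.$$

The proof uses the following estimate. We write $\log^\pm a=\max\{\pm\log a,0\}$.

**Lemma 1.** *Let $P(s)=\sum_{l=0}^K\binom Kla_ls^l(1-s)^{K-l}$ with $|a_l|\le1$. Let $\Lambda>0$, $\Gamma=3\sqrt{K\min\{K,\Lambda\}}$ and $0<r\le3\Lambda/\Gamma$. For a standard Cauchy variable $Z$, put*
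$$u(\theta)=\log^+\big(e^\Lambda|P(\sin^2\theta)|\big),\qquad W=\mathbb Eu(rZ)-u(0)+\Gamma r.$$
*Then $W\ge0$, and $u(\theta)\le u(0)+W$ for all complex $|\theta|\le r$. If $\xi$ is uniform on $[r/8,r/4]$, then $\mathbb E(u(0)-u(\xi))_+\le C_0W$ for an absolute constant $C_0$.*

**Proof.** The function $u$ is continuous, even and subharmonic. Put $H=3\Lambda/\Gamma$. We have $|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)$ and $\log\cosh a\le\min\{a^2/2,|a|\}$. Hence $0\le u\le3\Lambda=\Gamma H$ on the strip $|\operatorname{Im}\theta|\le H$.

Define
$$U(a+\mathrm ib)=\mathbb Eu(a+|b|Z)+\Gamma|b|.$$
This function is harmonic off the real axis and equals $u$ on it. The maximum principle for bounded subharmonic functions, applied to each half of the strip, gives $u\le U$ there. So $U$ has the local submean property at real points, and it is subharmonic on $\mathbb C$. It is also even and $O(1+|\theta|)$.

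By Hadamard's representation, a subharmonic function of this growth is the genus-one canonical potential of its Riesz measure plus an affine function (Hayman and Kennedy, 1976, Section 4.2). Evenness cancels the linear terms. Thus, for some positive measure $\zeta$,
$$U(\theta)-U(0)=\int_0^\infty\log|1-\theta^2/t^2|\,\mathrm d\zeta(t).$$
In particular, $W=U(\mathrm ir)-U(0)=\int\log(1+r^2/t^2)\,\mathrm d\zeta(t)$, which proves the first two claims.

The function $\mathbb E\log^-|1-\xi^2/t^2|$ depends only on $t/r$. It is bounded, and it is $O(r^2/t^2)$ for large $t/r$. It is therefore at most $C_0\log(1+r^2/t^2)$. Integrating against $\zeta$ proves the last claim. ∎

**Proof of Theorem 4.**

*Step 1: the class.* Let $\kappa=\lfloor v/18\rfloor$. For a prime $q\ge2\kappa$ and an integer $L$, take inputs $(t,w)\in\mathbb F_q\times\mathbb F_q^L$. A concept is a list $f=(f_1,\dots,f_L)$ of polynomials of degree at most $2\kappa-2$. The *level* $\ell_f(t,w)$ is the largest $j$ such that $w_l=f_l(t)$ for all $l\le j$. The label is $(-1)^{\ell_f(t,w)}$.

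To count the labelings of $N$ inputs, choose an input of highest level at each abscissa. Keep the $2\kappa-1$ highest of these, or all of them if there are fewer. Let $g$ interpolate the kept inputs, by a fixed rule. Form one group for each kept abscissa and one group for all remaining inputs.

Within each group, $\ell_f=\min\{\ell_g,e\}$ for a single number $e$. This number is the level of the group's kept input or, for the last group, the least kept level. Given $g$, a group of size $N'$ therefore has at most $2N'+1$ labelings. With $s=2\kappa$, the total number of labelings is at most
$$(\mathrm eN/s)^s(1+2N/s)^s,$$
which is less than $2^N$ at $N=9s$. So the VC dimension is less than $18\kappa$.

Take the disjoint union over all $q$ and $L$, extending each concept by $+1$ outside its own domain. This raises the bound by at most one, so the VC dimension is at most $v$.

*Step 2: a random polynomial.* A voter can add label noise itself, so we may assume $p=1$. Let $\varepsilon^*$ be the supremum of $\Pr(yV\le0)$ over concepts and input distributions, with independent demonstrations. Sampling a large dataset from a nearly worst distribution reduces the theorem to a lower bound on $\varepsilon^*$.

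Fix $L$ and draw $f$ uniformly. For $j<L$, let $D_{f,j}$ draw $t$ uniformly, set $w_l=f_l(t)$ for $l\le j$, and draw the other coordinates uniformly. Its label is $(-1)^j$ except with probability $1/q$.

Take the query $x=(t_0,f(t_0))$ with $t_0$ uniform. For $\mathbf j\in\{0,\dots,L-1\}^K$, let $a(\mathbf j)$ be the mean vote given $(f,x)$, when demonstration $l$ is drawn from $D_{f,j_l}$ and labeled $(-1)^{j_l}$. For a distribution $\mu$ on levels, put $F(\mu)=\mathbb E_{\mathbf j\sim\mu^K}a(\mathbf j)$.

Let $q\to\infty$ along a subsequence on which the bounded array $a$ converges in law. The limit has two properties.

(i) Let $\psi(z)$ be the probability that $m$ independent votes of mean $z$ have nonpositive sum. If $\mu$ is supported on $\{0,\dots,J\}$, then
$$\varepsilon^*\ge\mu(J)\,\mathbb E\psi\big((-1)^JF(\mu)\big).\tag{5}$$
To see this, use the input distribution $\sum_j\mu(j)D_{f,j}$. The mean vote depends only on $(f_1,\dots,f_J,x)$. This tuple has the same law for our query as for a query from $D_{f,J}$. Incorrectly assigned labels cost at most $(mK+1)/q$, and $\psi$ is continuous.

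(ii) Suppose that $\mathbf j$ and $\mathbf j'$ coincide and are at most $J$, except in fewer than $\kappa$ positions, where both exceed $J$ and have equal parity. Then $a(\mathbf j)=a(\mathbf j')$ almost surely.

Indeed, at finite $q$, expand $\mathbb E(a(\mathbf j)-a(\mathbf j'))^2$ using two conditionally independent contexts. Each of the three resulting expectations evaluates the polynomials after $f_J$ at no more than $2\kappa-1$ abscissas. When these are distinct, all coordinates after $J$ are independent and uniform, so the three laws coincide. The second moment is therefore $O(\kappa^2/q)$.

*Step 3: a walk through the levels.* Set $\Lambda=v+\log m$, take $\Gamma$ as in Lemma 1, and put
$$r=\min\Big\{1,\frac{\kappa}{8(1+C_0)\Gamma}\Big\},\qquad I=\Big\lceil\frac{\Lambda}{\Gamma r}\Big\rceil,\qquad L=3I+1.$$
For $b\in\{0,1\}$, let $\nu_{i,b}$ be uniform on $\{3i+1+b,\,3i+2+b\}$. Start with $\mu_0$ concentrated at level $0$, and set
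$$\mu_{i+1}=(1-s)\mu_i+s\nu_{i,b},\qquad s=\sin^2(rZ).$$
Each step uses a fresh fair bit $b$ and a fresh Cauchy variable $Z$, independent of the array.

The quantity $X_i=\log^+(e^\Lambda|F(\mu_i)|)$ lies in $[0,\Lambda]$. Hence some $i<I$ has $\mathbb E(X_{i+1}-X_i)\le\Gamma r$. Fix this $i$, and let
$$P_b(s)=F\big((1-s)\mu_i+s\nu_{i,b}\big).$$
Both polynomials have the form required by Lemma 1. Denote the associated quantities by $u_b$ and $W_b$. Our choice of $i$ gives $\mathbb E(W_0+W_1)\le4\Gamma r$.

Draw $\xi$ independently and uniformly from $[r/8,r/4]$. By Lemma 1 and Markov's inequality, with probability at least $1/2$,
$$W_0+W_1+\big(u_0(0)-u_0(\xi)\big)_+\le\kappa.\tag{6}$$

*Step 4: two tasks that the vote cannot separate.* The distributions $\nu_{i,0}$ and $\nu_{i,1}$ can be coupled to have equal parity. By (ii), the coefficients $a_l$ of $P_0$ and $P_1$ agree for $l<\kappa$. So $(P_0-P_1)(\sin^2\theta)$ vanishes to order at least $2\kappa$ at zero.

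Put $M=\max\{|F(\mu_i)|,e^{-\Lambda}\}$. Under (6), Lemma 1 gives $|P_b(\sin^2\theta)|\le Me^\kappa$ for $|\theta|\le r$. By the Schwarz lemma and (6), at $s=\sin^2\xi$,
$$|P_0(s)-P_1(s)|\le2Me^\kappa16^{-\kappa}<Me^{-\kappa}\le\max\{|P_0(s)|,e^{-\Lambda}\}.$$
Thus either $|P_0(s)|\le e^{-\Lambda}$, or $P_0(s)$ and $P_1(s)$ have the same sign.

The two top levels $J_b=3i+2+b$ have opposite labels. Coupling with fair votes gives $\psi(z)\ge1/4$ whenever $z\le e^{-\Lambda}$. In either case, some $b$ therefore has $\psi((-1)^{J_b}P_b(s))\ge1/4$.

The top level has mass $s/2\ge r^2/512$. Averaging (5) over $\mu_i$, $\xi$ and $b$ gives $\varepsilon^*\ge r^2/8192$. Since $\kappa\ge v/36$, the theorem follows. ∎

**Remark 2.** The total $V_i$ is independent of $\tilde y_i$. So any rule that keeps $\tilde y_i$ whenever $\tilde y_iV_i\ge0$ has error at least $1-p$ times the bound in Theorem 4. This includes pooling the votes with the initial pseudo-label, and the confidence rule of Algorithm 1. The theorem does not cover a prompt selected using the dataset.

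## 5 Conclusion

We studied whether iterative refinement can compensate for a short context in binary classification. Under independent flips at a known rate, $v$ random demonstrations and $v+1$ rounds reach arbitrarily small error for every class of VC dimension $v$, given enough data and votes. A bounded context also suffices for unknown, input-dependent rates bounded away from $1/2$. In the worst case, neither $v-2$ demonstrations nor one round of voting with a fixed prompt is enough.

We do not know whether the number of rounds must grow with $v$, or whether a bounded number of rounds suffices under input-dependent noise.
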